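# Optimal Sample Complexity of Exhaustive and Nonredundant Probability-Raising Causes in Uncertain Parametric Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Probability-raising causes explain an undesired outcome of a Markov decision process (MDP) by sets of states whose visit makes the outcome more likely. For MDPs whose parameters can only be sampled, Oura and Ito (2025) asked for an exhaustive and nonredundant collection of such causes. Their main theorem concerns a relaxation in which exhaustiveness is measured on the sample. We solve the original problem in the probably approximately correct sense and determine its sample complexity up to absolute constants. Suppose that the model has $n$ states, the candidate causes are given, and $k\le 2^{n/2}$ of them suffice. At constant confidence, $\Theta(kn/(\varepsilon\log n))$ samples are necessary and sufficient to find a nonredundant collection within $\varepsilon$ of the optimum. This beats Occam's razor by a factor of $\log n$, and no method that returns a minimum cover attains it. We also determine the cost of bounding the size of the output and of estimating the candidates. On an explicit Markov chain with $k=1$, the earlier construction needs exponentially many samples and its reported bound is invalid.

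## 1 Introduction

A model checker can report that a stochastic system fails with high probability, but this number does not locate the source of the failure. Probability-raising (PR) causality supplies that information for Markov decision processes (MDPs). A cause is a set of states whose visit makes failure more likely under every policy, and its *recall* is the share of failures that it precedes (Baier et al., 2022, 2024).

Transition probabilities are rarely known exactly. An uncertain parametric MDP (upMDP) lets them depend on parameters with an unknown distribution that can be sampled (Cubuktepe et al., 2020; Badings et al., 2022). Different parameters have different causes, so an explanation must be a collection. Oura and Ito (2025) require three properties of it:

- (i) Each member is a cause with probability above a threshold.
- (ii) The collection contains a recall-optimal cause as often as possible.
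- (iii) No member can be dropped without loss.

Their main result (their Theorem 3) states that a set cover built from the sampled MDPs maximizes an empirical bound for (ii) and satisfies (iii) with a prescribed confidence.

That statement leaves open how the collection performs on unseen parameters. The empirical bound is proved for collections fixed before sampling, whereas the output is fitted to the sample. To our knowledge, later work has not closed this gap (see Section 6).

We give a method with probably approximately correct (PAC) guarantees for (i)–(iii) under the true distribution, and we prove that its sample size is optimal. The paper makes four contributions.

1. We compute a collection that meets the conditions of the earlier theorem, is nonredundant with probability one, and has a computable bound on its distance from the true optimum (Theorem 1).
2. We give a variant whose running time is polynomial in the number of candidates. It has the same rate over a wide range of sample sizes (Theorem 2).
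3. We determine the sample complexity jointly in the number of states, the optimal and permitted sizes of the collection, the threshold, the accuracies and the confidence (Theorem 3). The lower bound holds for acyclic Markov chains with a fixed graph.
4. We show that the earlier construction can need exponentially more samples than ours, and that it can violate its own relaxed specification (Proposition 1).

## 2 Preliminaries

### 2.1 Uncertain Parametric Markov Decision Processes

A parametric MDP (pMDP) has finite sets $S$ and $A$ of states and actions, an initial state $s_0$, and a transition function that depends on a parameter $u\in\mathcal V$. Each $u$ gives an MDP $\mathcal M_u$. Reaching the set $E$ of terminal states is the undesired outcome. Policies may be randomized and history-dependent, and $\Pr_u^\pi$ denotes the path measure of $\mathcal M_u$ under the policy $\pi$.

A upMDP is a pMDP together with a distribution $\mathbb P$ on $\mathcal V$. The pMDP is known. The distribution is accessible only through independent samples $\mathcal U_N=(u_1,\dots,u_N)$. The parameter sets defined below are assumed measurable.

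### 2.2 Probability-Raising Causality

We write $\Diamond X$ for the event that a path visits $X$. For $c\in C$, the event $\neg C\,\mathrm U\,c$ says that the path visits $C$ and does so first at $c$.

**Definition 1** (Baier et al., 2022). A nonempty set $C\subseteq S\setminus E$ is a *strict probability-raising (SPR) cause* on $\mathcal M_u$ if every $c\in C$ satisfies the following.

- **(M)** Some policy $\pi$ has $\Pr_u^\pi(\neg C\,\mathrm U\,c)>0$.
- **(S)** Every such policy has $\Pr_u^\pi(\Diamond E\mid\neg C\,\mathrm U\,c)>\Pr_u^\pi(\Diamond E)$.

We then call $C$ a *cause on $u$*.

**Definition 2** (Oura and Ito, 2025). The *recall* of $C$ under $\pi$ is $\Pr_u^\pi(\Diamond C\mid\Diamond E)$, taken to be zero if $\Pr_u^\pi(\Diamond E)=0$. A cause $C$ on $u$ is *recall-optimal over* $\mathcal S\subseteq2^S$ if, under every policy, its recall is at least that of each cause on $u$ in $\mathcal S$. Put

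$$
\begin{aligned}
F(C)&=\mathbb P\{u: C\text{ is a cause on }u\},\qquad \mathcal S_\delta=\{C:F(C)>\delta\},\\
R(\mathcal C,\mathcal S)&=\mathbb P\{u:\text{some }C\in\mathcal C\text{ is recall-optimal on }u\text{ over }\mathcal S\}.
\end{aligned}
$$

Given a candidate family $\mathcal S$, let $G(u)$ be the set of its members that are recall-optimal on $u$ over $\mathcal S$. A collection $\mathcal C\subseteq\mathcal S$ *misses* $u$ if $G(u)\ne\emptyset$ and $G(u)\cap\mathcal C=\emptyset$. It *covers* a set of samples if it misses none of them. Its distance from the optimum is

$$
\operatorname{err}(\mathcal C)=\max_{\mathcal C'\subseteq\mathcal S}R(\mathcal C',\mathcal S)-R(\mathcal C,\mathcal S)=\mathbb P\{u:\mathcal C\text{ misses }u\}.
$$

The collection is *nonredundant* if $R(\mathcal C',\mathcal S)<R(\mathcal C,\mathcal S)$ for all $\mathcal C'\subsetneq\mathcal C$. Let $\kappa(\mathcal S)$ be the least positive integer $k$ such that some collection with at most $k$ members has error zero.

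## 3 Problem Setting

The goal posed by Oura and Ito is the following.

**Problem 1.** With candidate family $\mathcal S_\delta$, find a nonredundant collection of error zero.

Their relaxation (their Problem 3) replaces $\mathcal S_\delta$ by the family $\mathcal S_{N,\delta,\beta}$ of sets whose lower confidence bound $\eta_N$ for $F$ exceeds $\delta$. Its condition (PC1) asks for a subcollection of this family that maximizes $\zeta_N$, an increasing function of the number of samples on which some member is recall-optimal. Its condition (PC2) asks that each proper subcollection have smaller $R$, with confidence $\beta$.

We keep the true error as the objective. Call a family $\mathcal S$ *admissible* if $\mathcal S_{\delta+\gamma}\subseteq\mathcal S\subseteq\mathcal S_\delta$. Throughout, $\alpha=1-\beta$.

**Problem 2.** Let $\delta\in[0,1)$, $\gamma,\varepsilon,\beta\in(0,1)$ and $\rho\in[1,\infty]$, and let $n$ and $k\le2^n$ be positive integers. Suppose that $|S|\le n$ and that $\kappa(\mathcal S)\le k$ for every admissible $\mathcal S$. From $\mathcal U_N$, compute $\hat{\mathcal C}\subseteq\hat{\mathcal S}$ such that, with probability at least $\beta$, all of the following hold for the candidate family $\hat{\mathcal S}$.

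- **(P0)** $\hat{\mathcal S}$ is admissible. In particular, $F(C)>\delta$ for all $C\in\hat{\mathcal C}$.
- **(P1)** $\operatorname{err}(\hat{\mathcal C})\le\varepsilon$.
- **(P2)** $\hat{\mathcal C}$ is nonredundant.
- **(P3)** $|\hat{\mathcal C}|\le\rho k$.

Problem 1 has no size constraint and corresponds to $\rho=\infty$. On a given upMDP, $F$ and $\operatorname{err}$ take finitely many values. Hence (P0)–(P2) give an exact solution of Problem 1 once $\gamma$ and $\varepsilon$ are small enough.

Let $N^*$ be the least $N$ for which some algorithm solves Problem 2 on all upMDPs that meet its assumptions. The algorithm may be randomized and computationally unbounded.

## 4 Sample-Optimal Causal Identification on Uncertain Parametric MDPs

Section 4.1 treats a given candidate family, Section 4.2 determines $N^*$, and Section 4.3 describes the algorithm. Proofs are in Appendix A. For $1\le j\le2^n$, put

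$$
h_j=\ln\frac{e2^n}{j},\qquad g_j=1+\ln\min\{\rho,h_j\},\qquad \Psi(j)=\frac{jh_j}{g_j},\qquad \Lambda=\ln\frac6\alpha .
$$

The product $jh_j$ is nondecreasing in $j$, and $g_j$ is nonincreasing with $1\le g_j\le h_j$. Thus $\Psi$ is nondecreasing and $\Psi(j)\ge j$.

### 4.1 PAC Guarantees for a Collection Chosen from the Samples

Let $\hat k$ be the least positive integer such that $\mathcal U_N$ has a cover with at most $\hat k$ members.

**Theorem 1.** *For any upMDP with at most $n$ states, any $\mathcal S\subseteq2^S$, $N\ge3$, $\beta\in(0,1)$ and $\rho\in[1,\infty]$, the output $\hat{\mathcal C}\subseteq\mathcal S$ of Algorithm 1 has the following properties.*

- *(a) It covers $\mathcal U_N$.*
- *(b) With probability one, it is nonredundant and $\hat k\le\kappa(\mathcal S)$.*
- *(c) It has at most $\rho\hat k$ members.*
- *(d) With probability at least $\beta$,*

$$
\operatorname{err}(\hat{\mathcal C})\le\frac{600\,\Psi(\hat k)+120\,\Lambda}{N}.\tag{1}
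$$

*Parts (a)–(c) also hold when $\mathcal S$ depends on $\mathcal U_N$.*

The algorithm does not need to know $\kappa(\mathcal S)$, and the right side of (1) is computable from the sample. The algorithm does solve minimum cover problems, which its greedy variant avoids.

**Theorem 2.** *Let $\rho=\infty$. The greedy variant of Algorithm 1 runs in time polynomial in $|\mathcal S|$, $n$, $N$, $\Lambda$ and the encoding size of the sampled MDPs. It satisfies (a) and (b). It satisfies (d) with $110\,\hat k\,h_{\hat k}^{1/4}\ln N$ added to the numerator of (1). This term is $O(\Psi(\hat k))$ whenever $\ln N\le h_{\hat k}^{2/3}$.*

**Remark 1** (Relation to the earlier theorem). Take $\mathcal S=\mathcal S_{N,\delta,\beta}$. By (a), $\hat{\mathcal C}$ contains a recall-optimal cause on every sample on which $\mathcal S$ does. This remains true if optimality is judged over a larger family, as in Lemma 5 of Oura and Ito, because comparison of recall is transitive. Thus (PC1) holds, and (b) gives (PC2) with probability one.

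### 4.2 The Optimal Number of Samples

**Theorem 3.** *For all parameters of Problem 2,*

$$
N^*\le\left\lceil\frac{8(\delta+\gamma)}{\gamma^2}\ln\frac{2^{n+1}}{\alpha}\right\rceil+\left\lceil\frac{600\,\Psi(k)+120\ln(12/\alpha)}{\varepsilon}\right\rceil.\tag{2}
$$

*If $n\ge40$, $\varepsilon\le1/20$, $\alpha\le1/8$ and $10\gamma\le\delta\le1/2$, then for every $1\le k\le2^n$ and every $\rho\in[1,\infty]$,*

$$
N^*=\Theta\!\left(\frac{\delta}{\gamma^2}\Big(n+\ln\frac1\alpha\Big)+\frac1\varepsilon\Big(\frac{k\,h_k}{1+\ln\min\{\rho,h_k\}}+\ln\frac1\alpha\Big)\right),\tag{3}
$$

*with absolute constants. The lower bound holds for acyclic Markov chains whose graph does not depend on the parameter. The second term remains necessary when $\mathcal S_\delta$ is known and is the only admissible family.*

Here "acyclic" disregards the self-loop of an absorbing safe state.

**Remark 2** (Interpretation). For $k\le2^{n/2}$ and constant confidence, the second term of (3) has the following order.

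| Requirement on the output | Samples |
|---|---|
| At most $k$ members | $kn/\varepsilon$ |
| At most $\rho k$ members, $2\le\rho\le n$ | $kn/(\varepsilon\log\rho)$ |
| Nonredundancy only, as in Problem 1 | $kn/(\varepsilon\log n)$ |

A minimum cover of the sample has at most $k$ members. Every method that returns one is therefore suboptimal for Problem 1 by a factor of order $\log n$. This gain is asymptotic, and we have not optimized the constants.

**Remark 3** (Proof idea). A minimum cover has error $O(kn/N)$. We add a short random list of causes that handles all but a $1/\log n$ fraction of its misses, outside a set of probability $O(kn/(N\log n))$. Pruning the enlarged list on fresh samples then costs an error proportional to its length divided by $N$, with no further factor $n$. For the lower bound, a nonredundant collection has at most one member per support point of $\mathbb P$. That is too few to guess the $\Theta(\log n)$ bits that we hide in each unseen point.

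### 4.3 Causal Identification Algorithm

Let $M=\lfloor N/3\rfloor$, and let $\mathcal U^1,\mathcal U^2,\mathcal U^3$ be the first three blocks of $M$ samples. For $1\le j\le|\mathcal S|$, put

$$
a_j=\max\{1,g_j/4\},\qquad\lambda_j=e^{1+a_j}.
$$

*Pass $j$* builds distributions on $\mathcal S$, starting from the uniform distribution $\mu_1$. Call $u$ *light* for $\mu$ if $G(u)\neq\emptyset$ and $\mu(G(u))<1/(j\lambda_j)$. For $t=1,\dots,M$, if $u_t$ is light for $\mu_t$, multiply the masses in $G(u_t)$ by $\lambda_j$ and normalize to obtain $\mu_{t+1}$. Otherwise set $\mu_{t+1}=\mu_t$. Let $T_j$ be the number of updates, and let $\bar\mu_j=\frac1M\sum_{t=1}^M\mu_t$.

**Algorithm 1.** Input: $\mathcal S$, $\mathcal U_N$, $\beta$, $\rho$.

1. Compute $G(u_i)$ for all $i$. If $\rho<2$ or $\mathcal S=\emptyset$, return a minimum cover of $\mathcal U_N$.
2. Run passes $j=1,2,\dots$ and stop at the first $j$ with $T_j\le jh_j/a_j$.
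3. Let $\mathcal D$ be a minimum cover of $\mathcal U^1$, and let $L=\lceil2j\lambda_j\ln a_j\rceil$.
4. Form $J=\lceil\Lambda\rceil$ lists independently. Each consists of $\mathcal D$ and $L$ independent draws from $\bar\mu_j$.
5. Let $\mathcal L$ be a list that misses the fewest samples of $\mathcal U^2$.
6. Let $\mathcal D'$ be a minimum cover of the samples of $\mathcal U_N$ that $\mathcal L$ misses, computed from those samples alone.
7. Delete members of $\mathcal L\cup\mathcal D'$ one at a time, keeping a cover of $\mathcal U_N$, until no deletion is possible. Return the result $\hat{\mathcal C}$.

The *greedy variant* takes $\mathcal D=\emptyset$ and $L=\lceil2j\lambda_j\ln N\rceil$ in Line 3, and it uses the greedy cover in Line 6.

The family $\mathcal S$ can be exponentially large in $n$. Appendix B shows that Problem 2 has no polynomial-time algorithm unless $\mathrm{NP}=\mathrm{RP}$.

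## 5 Example

### 5.1 Setup

The following Markov chains serve both as an example and as the hard instances for Theorem 3. The chain $\mathcal N_{b,m}$ has these states:

- $s_0$, a terminal state $\mathsf{eff}$, and an absorbing state $\mathsf{safe}$;
- $t_i$ for $1\le i\le b$;
- $v_i,w_i,w_i'$ for $1\le i\le m$.

We set $E=\{\mathsf{eff}\}$. The transitions are below, and all remaining probability goes to $\mathsf{safe}$.

| From | Transitions |
|---|---|
| $s_0$ | $0.45$ to $\mathsf{eff}$, and $0.1/(b+m)$ to each $t_i$ and each $v_i$ |
| $t_i$ | $0.2+0.6\,\tau_i$ to $\mathsf{eff}$ |
| $v_i$ | $0.9\,p_i$ to $w_i$, and $0.1\,p_i$ to $w_i'$ |
| $w_i$ | $1$ to $\mathsf{eff}$ |
| $w_i'$ | $q_i$ to $\mathsf{eff}$ |

A parameter is a pair $(\tau,y)\in\{0,1\}^b\times\{0,1,*\}^m$. The values $y_i=0,1,*$ stand for $(p_i,q_i)=(0.8,0.2),(0.2,0.8),(0.8,0.8)$, respectively.

The chain $\mathcal N^+_{b,m}$ has one more state $z$. All transitions into $\mathsf{eff}$ are redirected to $z$, which moves to $\mathsf{eff}$ with probability one.

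### 5.2 Results

Oura and Ito form their collection $\mathcal C^*$ from *canonical causes* of the samples. Let $S_N=\bigcup\mathcal S_{N,\delta,\beta}$, and consider the states of $S_N$ that are singleton causes on $u$. The canonical cause of $u$ consists of those that can be reached without visiting another. The reported lower bound on $R$ is $(1-\beta)^{1/N}$.

**Proposition 1.** *Fix $\delta\in(0,1/2)$ and $\beta\in(0,1)$. In $\mathcal N^+_{b,0}$ with $b$ even, let $\tau$ be uniform among the vectors with $b/2$ ones. Then $\{\{z\}\}$ solves Problem 1 and has $R=1$. For $N\ge b$, with probability tending to one as $b\to\infty$,*

$$
F(C)=\binom b{b/2}^{-1}\ \text{ for all }C\in\mathcal C^*,\qquad R(\mathcal C^*,\mathcal S_{N,\delta,\beta})\le N\binom b{b/2}^{-1}.
$$

*For $N=b$, also $\mathcal C^*\not\subseteq\mathcal S_{N,\delta,\beta}$ with probability tending to one.*

With $n=b+4$, that construction thus needs $\Omega(2^n/\sqrt n)$ samples to reach $R\ge1/2$, although it reports a bound near one much earlier. By (2), $O(n)$ samples suffice for our method at fixed $\gamma$, $\varepsilon$ and $\beta$.

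The last assertion shows that $\mathcal C^*$ can violate (PC1), so Theorem 3 of Oura and Ito does not hold as stated. The example does not concern their Theorems 1 and 2, which are about sets fixed before sampling.

## 6 Related Works

### 6.1 Verification and Causal Analysis for Uncertain Systems

Baier et al. (2022, 2024) developed PR causality for known MDPs. Cubuktepe et al. (2020) and Badings et al. (2022) bound the probability that a upMDP satisfies a fixed specification. Meggendorfer et al. (2024) show that scenario bounds of this form are dominated by Clopper–Pearson bounds. Chi et al. (2026) certify parameter regions that violate given requirements. None of these works selects causes from samples. The problem studied here, and the idea of approaching it by set covering, are due to Oura and Ito (2025).

### 6.2 Learning and Covering from Samples

Occam's razor (Blumer et al., 1987) gives $O((kh_k+\ln(1/\alpha))/\varepsilon)$ samples for a minimum cover. This is the best bound in terms of $n$ and $k$ that we know to follow directly from earlier work. Compression bounds (Campi and Garatti, 2023) depend on the number of samples that determine the output. Balcan et al. (2021) prove bounds of order $N^{-1/2}$ for learning algorithm portfolios, tight up to logarithmic factors. Joshi et al. (2025) show that predicting a list can reduce sample complexity by the logarithm of the list size, in a setting with no nonredundancy requirement.

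Several of our tools are borrowed. The reweighting pass follows Littlestone (1988), Clarkson (1995) and Brönnimann and Goodrich (1995). Its statistical analysis is an online-to-batch conversion (Littlestone, 1989). Lower bounds from rare points go back to Ehrenfeucht et al. (1989). Estimating $\mathcal S_\delta$ is analogous to sampling frequent itemsets (Toivonen, 1996; Liberty et al., 2016), and the first term of (3) uses standard arguments. The main new element is the second term: the rate attainable under nonredundancy and its matching lower bound.

## 7 Conclusion

We determined, up to absolute constants, how many parameter samples are needed to identify an exhaustive and nonredundant collection of SPR causes. The guarantees refer to the true parameter distribution, and the optimal rate requires outputs larger than a minimum cover. It remains open whether time polynomial in $|\mathcal S|$ and $N$ suffices for the optimal rate at all sample sizes. Theorem 2 establishes this for $\ln N\le h_k^{2/3}$.

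## References

- T. Badings, M. Cubuktepe, N. Jansen, S. Junges, J.-P. Katoen, U. Topcu. Scenario-based verification of uncertain parametric MDPs. *STTT*, 2022.
- C. Baier, F. Funke, J. Piribauer, R. Ziemek. On probability-raising causality in Markov decision processes. *FoSSaCS*, 2022. arXiv:2201.08768.
- C. Baier, J.-P. Katoen. *Principles of Model Checking*. MIT Press, 2008.
- C. Baier, J. Piribauer, R. Ziemek. Foundations of probability-raising causality in Markov decision processes. *LMCS*, 2024.
- M.-F. Balcan, T. Sandholm, E. Vitercik. Generalization in portfolio-based algorithm selection. *AAAI*, 2021.
- A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Occam's razor. *Information Processing Letters*, 1987.
- H. Brönnimann, M. Goodrich. Almost optimal set covers in finite VC-dimension. *Discrete & Computational Geometry*, 1995.
- M. Campi, S. Garatti. Compression, generalization and learning. *JMLR*, 2023.
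- Z. Chi, A. Turrini, Y. Li, L. Zhang. Scenario-based risk certificates for multi-property vulnerability discovery in parametric MDPs. arXiv:2611.20861, 2026.
- V. Chvátal. A greedy heuristic for the set-covering problem. *Mathematics of Operations Research*, 1979.
- K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *JACM*, 1995.
- M. Cubuktepe, N. Jansen, S. Junges, J.-P. Katoen, U. Topcu. Scenario-based verification of uncertain MDPs. *TACAS*, 2020.
- A. Ehrenfeucht, D. Haussler, M. Kearns, L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 1989.
- D. Gunopulos, R. Khardon, H. Mannila, S. Saluja, H. Toivonen, R. Sharma. Discovering all most specific sentences. *ACM TODS*, 2003.
- N. Joshi, G. Li, S. Bhandari, S. Kasiviswanathan, C. Ma, N. Srebro. Learning to answer from correct demonstrations. arXiv:2510.15464, 2025.
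- E. Liberty, M. Mitzenmacher, J. Thaler, J. Ullman. Space lower bounds for itemset frequency sketches. *PODS*, 2016.
- N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.
- N. Littlestone. From on-line to batch learning. *COLT*, 1989.
- T. Meggendorfer, M. Weininger, P. Wienhöft. What are the odds? Improving the foundations of statistical model checking. arXiv:2404.05424, 2024.
- R. Oura, Y. Ito. Probability-raising causality for uncertain parametric Markov decision processes with PAC guarantees. *UAI*, 2025. arXiv:2507.07319.
- H. Toivonen. Sampling large databases for association rules. *VLDB*, 1996.
- A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

# Supplementary Material

## A Derivation of Main Theorems

### A.1 Derivation of Theorems 1 and 2

In Lemmas 1–4 the family $\mathcal S$ is fixed. The first lemma is Occam's razor, applied to all sizes at once.

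**Lemma 1.** *With probability at least $1-e^{-\Lambda}$, for every $1\le j\le2^n$, every cover $\mathcal D$ of $\mathcal U^1$ with $|\mathcal D|\le j$ satisfies $M\operatorname{err}(\mathcal D)\le2jh_j+\Lambda$. The same statement holds with $\mathcal U_N$ and $N$ in place of $\mathcal U^1$ and $M$.*

*Proof.* There are at most $(e2^n/j)^j=e^{jh_j}$ collections of size at most $j$. One that violates the bound covers the samples with probability at most $e^{-2jh_j-\Lambda}$. Since $h_j\ge1$, the total probability is at most $e^{-\Lambda}\sum_{j\ge1}e^{-j}\le e^{-\Lambda}$. ∎

For pass $j$, define

$$
B_j=\{u:G(u)\ne\emptyset,\ \bar\mu_j(G(u))<1/(2j\lambda_j)\}.
$$

**Lemma 2.**

- *(i) If $j\le|\mathcal S|$ and $\mathcal U^1$ has a cover of size at most $j$, then $T_j\le jh_j/a_j$.*
- *(ii) With probability at least $1-e^{-\Lambda}$, all $j$ satisfy $M\,\mathbb P(B_j)\le4(T_j+j+\Lambda)$.*

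*Proof.* (i) Extend the cover to exactly $j$ members. Run the pass with unnormalized weights, initially all equal to one. An update multiplies the total weight by at most $1+1/j\le e^{1/j}$. It also multiplies the weight of some member of the cover by $\lambda_j$. By the AM–GM inequality, the final weight of the cover is at least $j\lambda_j^{T_j/j}$. Hence

$$
j\lambda_j^{T_j/j}\le2^ne^{T_j/j}.
$$

Taking logarithms gives $a_jT_j/j\le\ln(2^n/j)\le h_j$.

(ii) Fix $j$. Let $Z_t$ indicate an update at step $t$, and let $\xi_t=\mathbb P\{u\text{ is light for }\mu_t\}$. Then

$$
\mathbb E\big[e^{\xi_t/2-Z_t}\mid u_1,\dots,u_{t-1}\big]=e^{\xi_t/2}\big(1-(1-e^{-1})\xi_t\big)\le1 .
$$

Thus $\mathbb E\exp(\frac12\sum_t\xi_t-T_j)\le1$. By Markov's inequality, $\sum_t\xi_t\le2(T_j+j+\Lambda)$ except with probability $e^{-j-\Lambda}$.

Each $u\in B_j$ is light for at least half of $\mu_1,\dots,\mu_M$, since otherwise $\bar\mu_j(G(u))\ge1/(2j\lambda_j)$. So $\frac M2\mathbb P(B_j)\le\sum_t\xi_t$. A union bound over $j$ finishes the proof. ∎

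**Lemma 3.** *Let $\mathcal L_1,\dots,\mathcal L_J$ be the lists of Line 4. With probability at least $1-2e^{-\Lambda}$,*

$$
M\operatorname{err}(\mathcal L)\le4M\min_i\operatorname{err}(\mathcal L_i)+6\Lambda.
$$

*Proof.* Condition on the lists, which are independent of $\mathcal U^2$. The number $V_i$ of samples of $\mathcal U^2$ missed by $\mathcal L_i$ is binomial. For $V\sim\mathrm{Bin}(M,p)$, we have $\mathbb Ee^{Mp/2-V}\le1$ and $\mathbb Ee^{V-2Mp}\le1$. Let $i^*$ minimize the error. By Markov's inequality and a union bound, except with probability $2e^{-\Lambda}$,

$$
M\operatorname{err}(\mathcal L_i)\le2(V_i+\ln J+\Lambda)\ \text{ for all }i,\qquad V_{i^*}\le2M\operatorname{err}(\mathcal L_{i^*})+\Lambda.
$$

The selected list has $V_i\le V_{i^*}$, and $\ln J\le\Lambda$. ∎

The next lemma controls Lines 6 and 7, even though $\mathcal D'$ depends on the samples used for pruning.

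**Lemma 4.** *With probability at least $1-e^{-\Lambda}$,*

$$
M\operatorname{err}(\hat{\mathcal C})\le M\operatorname{err}(\mathcal L)+2|\mathcal L\cup\mathcal D'|+1+\Lambda.
$$

*Proof.* Condition on the random draws and on all samples outside $\mathcal U^3$. This fixes $\mathcal L$. Let $W$ be the set of parameters that $\mathcal L$ does not miss, and let $p=\mathbb P(W)$.

For an integer $r\ge0$, put $\epsilon_r=(2r+1+\Lambda)/M$. Let $\mathcal E_r$ be the event that $|\mathcal L\cup\mathcal D'|=r$ and some subcollection of $\mathcal L\cup\mathcal D'$ covers $\mathcal U^3$ but misses a part of $W$ of probability greater than $\epsilon_r$. This event is empty unless $\epsilon_r<p$.

Condition further on the positions and values of the samples of $\mathcal U^3$ that lie outside $W$. This fixes $\mathcal D'$. The other $M'$ samples of $\mathcal U^3$ remain independent with law $\mathbb P(\cdot\mid W)$. So the conditional probability of $\mathcal E_r$ is at most $2^r(1-\epsilon_r/p)^{M'}$. Averaging over $M'\sim\mathrm{Bin}(M,p)$ gives

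$$
\Pr(\mathcal E_r)\le2^r(1-\epsilon_r)^M\le2^re^{-2r-1-\Lambda}.
$$

The sum over $r$ is less than $e^{-\Lambda}$. Outside these events, $\hat{\mathcal C}$ misses mass at most $\epsilon_{|\mathcal L\cup\mathcal D'|}$ in $W$. The complement of $W$ has mass $\operatorname{err}(\mathcal L)$. ∎

*Proof of Theorem 1.* The case $\mathcal S=\emptyset$ is trivial, so assume otherwise. Then $\hat k\le|\mathcal S|$, and by Lemma 2(i), Line 2 stops at some $j\le\hat k$. Write $\Psi=\Psi(\hat k)$.

(a) The output is an inclusion-minimal cover of $\mathcal U_N$ by construction.

(b) Define the *type* of $u$ as the map that sends each candidate family to the corresponding set $G(u)$. There are finitely many types. Almost surely, every sample therefore has a type of positive probability. On this event, a collection of error zero covers $\mathcal U_N$, so $\hat k\le\kappa(\mathcal S)$.

By minimality, each $C\in\hat{\mathcal C}$ has a sample $u_i$ with $G(u_i)\cap\hat{\mathcal C}=\{C\}$. A subcollection that omits $C$ loses the whole type of $u_i$ and has strictly smaller $R$. The event used here does not depend on $\mathcal S$, so $\mathcal S$ may depend on the samples.

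(c) The claim is clear for $\rho<2$. For $\rho\ge2$, we show that

$$
|\mathcal L\cup\mathcal D'|\le2\hat k+L\le\min\{\rho\hat k,\,5\Psi\}.\tag{4}
$$

If $a_j=1$, then $L=0$ and (4) holds. Otherwise put $a=a_j>1$, so that $g_j=4a$ and $\min\{\rho,h_j\}=e^{4a-1}$. From $\ln a\le a-1\le e^{a-2}$ we get $L\le1+2je^{2a-1}$. Hence

$$
2\hat k+L\le(3+2e^{2a-1})\hat k\le e^{4a-1}\hat k\le\rho\hat k .
$$

Moreover, $\Psi\ge\Psi(j)\ge je^{4a-1}/(4a)\ge je^{2a-1}$. Together with $1\le\hat k\le\Psi$, this gives $2\hat k+L\le5\Psi$.

(d) If $\rho<2$, then $g_{\hat k}<2$, and Lemma 1 gives $N\operatorname{err}(\hat{\mathcal C})\le4\Psi+\Lambda$.

Let $\rho\ge2$. Line 2 ensures $T_j\le4\Psi(j)\le4\Psi$, and $a_j\ge g_{\hat k}/4$. On the events of Lemmas 1 and 2(ii), we therefore have

$$
M\,\mathbb P(B_j)\le20\Psi+4\Lambda,\qquad \frac{M\operatorname{err}(\mathcal D)}{a_j}\le8\Psi+\Lambda.\tag{5}
$$

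Condition on $\mathcal U^1$. If $u\notin B_j$ and $G(u)\ne\emptyset$, then $L$ draws from $\bar\mu_j$ all avoid $G(u)$ with probability at most $e^{-L/(2j\lambda_j)}\le1/a_j$. So the mass that one list misses outside $B_j$ has expectation at most $\operatorname{err}(\mathcal D)/a_j$. By Markov's inequality, it exceeds $e$ times this value with probability at most $1/e$. The lists are independent, so this happens for all of them with probability at most $e^{-\Lambda}$. Otherwise (5) gives

$$
M\min_i\operatorname{err}(\mathcal L_i)\le20\Psi+4\Lambda+e(8\Psi+\Lambda)\le42\Psi+7\Lambda.\tag{6}
$$

Lemma 3 now gives $M\operatorname{err}(\mathcal L)\le168\Psi+34\Lambda$. Lemma 4 and (4) give

$$
M\operatorname{err}(\hat{\mathcal C})\le179\Psi+35\Lambda.\tag{7}
$$

The failure probabilities total at most $6e^{-\Lambda}=\alpha$. For $N\le600$, the bound (1) is trivial. For $N>600$, we have $M\ge0.3N$, and (7) implies (1). ∎

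*Proof of Theorem 2.* The proofs of (a), (b) and Lemmas 2–4 are unchanged. Now $e^{-L/(2j\lambda_j)}\le1/N$, so the term $e(8\Psi+\Lambda)$ in (6) is replaced by $eM/N\le1$. Thus the bound $42\Psi+7\Lambda$ still holds.

We have $\lambda_j\le e^2h_j^{1/4}$, and $jh_j^{1/4}$ is nondecreasing in $j$. Hence $L\le1+15\hat kh_{\hat k}^{1/4}\ln N$. The greedy cover has at most $\hat k(1+\ln N)$ members (Chvátal, 1979). Therefore

$$
|\mathcal L\cup\mathcal D'|\le2\Psi+16\,\hat kh_{\hat k}^{1/4}\ln N.
$$

By Lemma 4, (7) holds with $32\,\hat kh_{\hat k}^{1/4}\ln N$ added, and we conclude as before. The last assertion of the theorem follows from $h^{11/12}=O(h/(1+\ln h))$. The running time is treated in Appendix B. ∎

### A.2 Causes in the Example Chains

Say that $x\in\{0,1\}^m$ *matches* $y$ if $x_i=y_i$ whenever $y_i\ne*$. Put

$$
C(\tau,x)=\{t_i:\tau_i=1\}\cup\{v_i:x_i=0\}\cup\{w_i,w_i':x_i=1\}.
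$$

Let $u^\circ=(1^b,*^m)$, and let $\mathcal S^\circ$ be the family of causes on $u^\circ$.

**Lemma 5.**

- *(i) In both chains, a nonempty set $C(\tau',x)$ is a cause on $(\tau,y)$ if and only if $\tau'\le\tau$ coordinatewise and $x$ matches $y$.*
- *(ii) In $\mathcal N_{b,m}$ with $m\ge1$, suppose that $\mathbb P(u^\circ)>\delta+\gamma$. Then $\mathcal S^\circ$ is the only admissible family, and for it $G(\tau,y)=\{C(\tau,x):x\text{ matches }y\}$.*
- *(iii) In $\mathcal N^+_{b,m}$, the set $\{z\}$ is a cause of recall one on every parameter. If $\delta+\gamma<1$, every admissible family has $\kappa=1$.*

*Proof.* Let $\operatorname{val}(s)$ be the probability of reaching $E$ from $s$. By the Markov property, (S) says that $\operatorname{val}(c)>\operatorname{val}(s_0)$. Call such a nonterminal state *high*.

We have $\operatorname{val}(s_0)\in[0.45,0.55]$ and $\operatorname{val}(v_i)=p_i(0.9+0.1q_i)$. So the high states are:

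- $t_i$ when $\tau_i=1$;
- $v_i$ when $y_i\ne1$;
- $w_i'$ when $y_i\ne0$;
- every $w_i$, and $z$ if present.

A set of high states satisfies (M) exactly when it contains no $v_i$ together with $w_i$ or $w_i'$. This proves (i). It also proves (iii), since every path to $E$ visits $z$ and $F(\{z\})=1$.

For (ii), a cause on any parameter is a cause on $u^\circ$. So $F>\delta+\gamma$ on $\mathcal S^\circ$, and $F=0$ elsewhere.

On $(\tau,y)$, no cause meets the direct path from $s_0$ to $\mathsf{eff}$, or a path through a state $t_i$ with $\tau_i=0$. Each listed set meets all other paths to $\mathsf{eff}$, and all of these paths have positive probability. A cause is therefore recall-optimal exactly when it meets all of them. This forces it to contain every high $t_i$ and, for each $i$, either $v_i$ or both $w_i$ and $w_i'$. Condition (M) excludes any further state. ∎

*Proof of Proposition 1.* The claim about $\{z\}$ follows from Lemma 5(iii).

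Suppose that $C$ is a cause on $f$ samples. Oura and Ito define $\eta_N(C,\beta)$ as $\alpha^{1/N}$ if $f=N$, as zero if $f=0$, and otherwise as the solution $t$ of $\Pr\{\mathrm{Bin}(N,t)\ge f\}=\alpha/N$. Hoeffding's inequality gives

$$
\eta_N(C,\beta)\ge f/N-\sqrt{\ln(N/\alpha)/(2N)}.
$$

Here $F(\{t_i\})=1/2>\delta$ and $F(\{z\})=1$. Another application of Hoeffding's inequality and a union bound show that, for $N\ge b$, the set $S_N$ contains $z$ and all $t_i$ with probability tending to one.

Each of these states is a successor of $s_0$. So the canonical cause of $\tau$ is $\{z\}\cup\{t_i:\tau_i=1\}$. It is a cause on $\tau'$ only if $\tau'\ge\tau$, which on the support of $\mathbb P$ means $\tau'=\tau$. Since $|\mathcal C^*|\le N$, both displayed claims follow.

For $N=b$, the samples are distinct with probability tending to one. Each member of the nonempty collection $\mathcal C^*$ then has $f=1$. Its bound solves $1-(1-t)^N=\alpha/N$, so it is at most $\alpha/N$, which is less than $\delta$ for large $b$. ∎

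### A.3 Derivation of Theorem 3

In Lemmas 6–8 we assume the parameter ranges stated for (3). In particular, $\delta+\gamma\le0.55$.

**Lemma 6.** $N^*=\Omega(\Psi(k)/\varepsilon)$.

*Proof.* Put

$$
k'=\min\{k,2^{n-40}\},\qquad b=\lceil\log_2k'\rceil,\qquad m=\lfloor(n-b-3)/3\rfloor\ge12,
$$

$$
\sigma=\min\{\rho k/k',m\},\qquad \ell=\lceil\log_2(16\sigma)\rceil,\qquad d=\lfloor m/\ell\rfloor,\qquad K=k'd .
$$

The chain $\mathcal N_{b,m}$ has at most $n$ states, and $4\le\ell\le m$. The number $n-b$ is within one of $\max\{40,n-\log_2k\}$, so $m=\Theta(h_k)$. Since $1\le k/k'\le2^{40}$, we also have $\ell=O(g_k)$. Therefore $K\ge k'm/(2\ell)=\Omega(\Psi(k))$. It suffices to show that every algorithm fails when $N\le K/(64\varepsilon)$.

*The distribution.* Fix $k'$ distinct vectors $\tau\in\{0,1\}^b$, including $1^b$. Fix $d$ disjoint segments of $\{1,\dots,m\}$, each of length $\ell$. For each chosen $\tau$, draw $x^\tau\in\{0,1\}^m$ uniformly and independently.

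For $1\le i\le d$, let $u_{\tau,i}=(\tau,y)$, where $y$ equals $x^\tau$ on segment $i$ and equals $*$ elsewhere. Give each of these $K$ *rare points* probability $8\varepsilon/K$. Give $u^\circ$ the remaining probability, which is at least $0.6$. Lemma 5(ii) applies, and the sets $C(\tau,x^\tau)$ show that $\kappa(\mathcal S^\circ)\le k$.

*Size of a successful output.* Each member of a nonredundant collection is its only recall-optimal member on some support point. So (P2) implies $|\hat{\mathcal C}|\le K+1\le k'm$. With (P3), this gives $|\hat{\mathcal C}|\le\sigma k'$.

*Unseen points.* The expected number of rare points in the sample is at most $8\varepsilon N\le K/8$. With probability at least $3/4$, more than $K/2$ of them are therefore unseen.

Condition on the sample and on the algorithm's randomness. This fixes $\hat{\mathcal C}$, while the segments belonging to unseen points remain uniform. By Lemma 5(ii), a given member can be recall-optimal only on the $d$ rare points of a single $\tau$. On each unseen one, this has probability at most $2^{-\ell}$.

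If $|\hat{\mathcal C}|\le\sigma k'$, the expected number of unseen rare points that are not missed is thus at most $\sigma k'd\,2^{-\ell}\le K/16$. This number is below $K/4$ with conditional probability at least $3/4$.

It follows that, with probability at least $1/2$, the output is too large or misses more than $K/4$ rare points. In the second case its error exceeds $2\varepsilon$. Hence some fixed choice of the vectors $x^\tau$ gives success probability at most $1/2<\beta$. ∎

**Lemma 7.** $N^*\ge\ln(1/\alpha)/(8\varepsilon)$.

*Proof.* Use $\mathcal N_{0,1}$, and omit the empty vector $\tau$ from the notation. For $x\in\{0,1\}$, let $\mathbb P_x$ give probability $2\varepsilon$ to $y=x$ and the rest to $y=*$. By Lemma 5(ii), a successful output under $\mathbb P_x$ contains $C(x)$. This set alone has error zero, so by (P2) the output is $\{C(x)\}$.

Under both distributions, all samples equal $*$ with probability $(1-2\varepsilon)^N\ge e^{-4\varepsilon N}$. No output succeeds for both. Hence $2\alpha\ge e^{-4\varepsilon N}$, and the claim follows from $\alpha\le1/4$. ∎

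**Lemma 8.** $N^*=\Omega\big(\delta(n+\ln(1/\alpha))/\gamma^2\big)$.

*Proof.* Use $\mathcal N^+_{1,m}$ with $m=\lfloor(n-5)/3\rfloor\ge11$. By Lemma 5(iii), every distribution meets the assumptions of Problem 2.

*Dependence on $n$.* Put $\omega=2\delta-4\gamma\in[1.6\delta,1]$ and $\theta=8\gamma/\omega\le1/2$. For $x\in\{0,1\}^m$, define $\mathbb P_x$ as follows.

- With probability $1-\omega$, the parameter is $(0,*^m)$.
- Otherwise $\tau=1$ and a coordinate $i$ is chosen uniformly. Then $y_i=x_i$ with probability $(1+\theta)/2$, and $y_i=1-x_i$ otherwise. All other coordinates of $y$ equal $*$.

With $\operatorname{dist}$ the Hamming distance, Lemma 5(i) gives

$$
F(C(1,x'))=\delta+2\gamma-8\gamma\operatorname{dist}(x,x')/m .
$$

So an admissible family contains $C(1,x)$, and it contains $C(1,x')$ only if $\operatorname{dist}(x,x')<m/4$. A successful algorithm thus yields an estimate of $x$ at distance less than $m/4$, with probability at least $7/8$.

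Let $\mathbb Q$ be the distribution obtained by replacing $\theta$ with zero. Then $\mathrm{KL}(\mathbb P_x\|\mathbb Q)\le\omega\theta^2\le40\gamma^2/\delta$. Let $x$ be uniform. If the samples come from $\mathbb Q$, the estimate is independent of $x$. By Hoeffding's inequality, it is then at distance less than $m/4$ with probability at most $e^{-m/8}$.

Apply the data-processing inequality to this event, using the binary bound $\mathrm{kl}(p\|q)\ge p\ln(1/q)-\ln2$. We obtain

$$
40N\gamma^2/\delta\ge\tfrac78\cdot\tfrac m8-\ln2\ge m/25 .
$$

*Dependence on $\alpha$.* Fix $y=*^m$, and let $\tau=1$ have probability either $\delta$ or $\delta+2\gamma$. An admissible family contains $\{t_1\}$ in the second case and not in the first. The divergence per sample is at most $4\gamma^2/(\delta(1-\delta))\le8\gamma^2/\delta$.

By the Bretagnolle–Huber inequality (Tsybakov, 2009), the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Hence

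$$
8N\gamma^2/\delta\ge\ln\frac1{4\alpha}\ge\frac13\ln\frac1\alpha .
$$

The two bounds together prove the lemma. ∎

*Proof of Theorem 3.* Let $N_0$ be the first term of (2). Using $N_0$ samples, let $\hat{\mathcal S}$ consist of the sets that are causes on more than a fraction $\delta+\gamma/2$ of them. By the Chernoff bounds, a set with $F\le\delta$ is included, or a set with $F>\delta+\gamma$ is excluded, with probability at most

$$
\exp\!\Big(-\frac{N_0\gamma^2}{8(\delta+\gamma)}\Big)\le\frac{\alpha}{2^{n+1}} .
$$

A union bound gives (P0) with probability at least $1-\alpha/2$.

Run Algorithm 1 on $\hat{\mathcal S}$ with the remaining samples and confidence $1-\alpha/2$. These samples are independent of $\hat{\mathcal S}$. Under (P0), we have $\hat k\le k$ almost surely. Theorem 1 and the monotonicity of $\Psi$ then give (P1)–(P3). This proves (2), and with it the upper bound in (3).

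The lower bound follows from Lemmas 6–8. In Lemmas 6 and 7, the only admissible family is the fixed family $\mathcal S^\circ$, so revealing it does not help the algorithm. ∎

## B Computational Complexity

Assume that the sampled transition probabilities are rational. We first compute $G(u)$.

Condition (M) is a graph search. Whether a singleton is an SPR cause is decidable in polynomial time (Baier et al., 2022, Lemma 4). To test (S) for $c\in C$, apply that test to the state $(c,0)$ in the product of $\mathcal M_u$ with one bit recording an earlier visit to $C$.

A cause $C$ has at least the recall of $C'$ under all policies exactly when

$$
\inf_\pi\big[\Pr\nolimits_u^\pi(\Diamond C\wedge\Diamond E)-\Pr\nolimits_u^\pi(\Diamond C'\wedge\Diamond E)\big]\ge0 .
$$

In the product with two bits recording visits to $C$ and $C'$, this is an optimal expected terminal reward with values in $\{-1,0,1\}$. It is computed by linear programming after collapsing end components and giving them an exit of reward zero (see Baier and Katoen, 2008, for these techniques).

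So $G(u)$ requires $O(|\mathcal S|^2)$ polynomial-time checks. There are at most $\hat k\le N$ passes, each with $O(N|\mathcal S|)$ arithmetic operations. The other steps of the greedy variant are also polynomial, which completes the proof of Theorem 2. With exact minimum covers, exhaustive search adds $|\mathcal S|^{O(\hat k)}\mathrm{poly}(N)$ time.

The last result parallels the hardness of finding a largest frequent itemset (Gunopulos et al., 2003).

**Proposition 2.** *Unless $\mathrm{NP}=\mathrm{RP}$, no randomized algorithm solves Problem 2 on the chains $\mathcal N_{b,0}$ in time polynomial in $n$, $k$ and $1/\gamma$. This holds even for $\rho=\infty$, $\varepsilon=1/20$ and $\beta=7/8$.*

*Proof.* Take a graph on $\{1,\dots,b\}$ with $\nu$ edges, and a clique size $s$ with $2\le s<b$ and $\binom s2\le\nu$. Identify vertex $i$ with $t_i$. Let $\tau=1^b$ with probability $1/4$ and $\tau=0^b$ with probability $1/2$. Otherwise, let $\tau$ vanish exactly at the ends of a uniformly chosen edge.

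By Lemma 5(i), a nonempty vertex set $C$ that is disjoint from exactly $f$ edges has $F(C)=\frac14+\frac f{4\nu}$. Set

$$
\delta=\frac14+\frac{\binom s2-1}{4\nu},\qquad\gamma=\frac1{40\nu},\qquad k=\nu+2 .
$$

The only admissible family consists of the nonempty sets whose complement spans at least $\binom s2$ edges. It has $\kappa\le k$, because $\mathbb P$ has at most $k$ support points.

If the graph has an $s$-clique, the largest members of this family are exactly the complements of $s$-cliques. On $\tau=1^b$, recall is proportional to $|C|$, so these members form $G(1^b)$. This parameter has probability greater than $\varepsilon$, so a successful output contains one of them.

Simulate the sampling, run the algorithm, and accept if the complement of some output member is an $s$-clique. This places the clique problem in $\mathrm{RP}$. ∎
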